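# The Price of Continual Viability in Recommender Systems: Tight Limits on Constrained Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Mladenov et al. (2020) use a constrained matching program to optimize user welfare when content providers need a minimum audience in each epoch. They leave open the case in which providers evaluate their audience continually. We study how much of the program's value survives in that case, assuming i.i.d. queries, additive nonnegative rewards and a common sliding window.

Suppose the selected providers leave $\sigma$ spare queries per provider in each window. We construct instances in which no policy that retains them, even a clairvoyant one, asymptotically earns more than a $2\sqrt\sigma/(1+2\sqrt\sigma)$ fraction of the program's value. Clairvoyant policies approach this fraction on every instance with large thresholds and sufficiently many providers, so the bound is tight. With bounded thresholds and many providers, online policies approach $\sqrt{2\sigma}/(1+\sqrt{2\sigma})$, which is optimal to first order as $\sigma\to0$. If providers share a threshold $\nu$ and may be dropped, we find the exact worst-case fraction for long windows. It equals $1-1/e$ at $\nu=1$.

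## 1 Introduction

A recommender system (RS) that always serves each user's favorite provider can starve providers whom other users need. Mladenov et al. (2020) model this by giving each provider a *viability threshold*. Their matching program selects a set of providers, together with a stationary policy that keeps this set viable and maximizes welfare.

Their analysis assumes that query counts equal their expectations and that providers check their thresholds only at the end of an epoch. The first assumption is justified by the law of large numbers. About the second, they remark (in their Sec. 2.3) that continual evaluation would need a more intricate analysis. Such evaluation is natural: a provider may simply watch its views over the last thirty days.

We show how far their result extends to this setting. When the selected providers must all be retained, the law of large numbers does not rescue it. Even with arbitrarily long windows and large thresholds, the worst-case loss is governed by the *absolute* number $\sigma$ of spare queries per provider. Write

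$$\kappa(\sigma)=\frac{2\sqrt\sigma}{1+2\sqrt\sigma},\qquad \rho_\nu=\frac{\Pr[\mathrm{Poisson}(\nu)\ge\nu]}{\Pr[\mathrm{Poisson}(\nu)\ge\nu-1]}.$$

For i.i.d. queries and additive nonnegative rewards, we obtain the following worst-case fractions of the program's value.

| Requirement | Policies | Limit | Worst-case fraction |
|---|---|---|---|
| Retain the providers | Clairvoyant | Many providers, then large thresholds | Exactly $\kappa(\sigma)$ |
| Retain the providers | Online | Many providers, bounded thresholds | Between $\kappa(\sigma/2)$ and $\sqrt{2\sigma}$ |
| May drop providers | Either | Long windows, fixed common threshold $\nu$ | Exactly $\rho_\nu$ |

The first line is the main result. Its proof identifies a provider's schedule with a family of disjoint increasing paths on a cylinder, and evaluates the best family using Young tableaux.

## 2 Challenges for Matching under Continual Evaluation

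### 2.1 A Formalization of Continual Viability

An instance has a finite query set with distribution $P$, a finite provider set $\mathcal C$, rewards $r(q,c)\ge0$, a window length $T$, and integer thresholds $\nu_c\ge1$. At each step $t$, a query $q_t\sim P$ arrives independently and is matched to one provider $c_t$.

For a nonempty set $V$ with $\sum_{c\in V}\nu_c\le T$, the matching program with cumulative utility has per-step value

$$\mathit{cSW}(V)=\max_{\pi\ge0}\Big\{\sum_{q}\sum_{c\in V}P(q)\pi_{qc}\,r(q,c)\ :\ \sum_{c\in V}\pi_{qc}=1\ \ \forall q,\quad T\sum_qP(q)\pi_{qc}\ge\nu_c\ \ \forall c\in V\Big\}.$$

Let $\mathrm{OPT}=\max_V\mathit{cSW}(V)$. The *spare traffic* and the *slack* of $V$ are

$$s=T-\sum_{c\in V}\nu_c,\qquad \sigma(V)=s/|V|.$$

Under *continual evaluation*, provider $c$ leaves permanently after the first step $t\ge T$ at which it received fewer than $\nu_c$ of the last $T$ queries. If no provider remains, rewards are zero.

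The *welfare* of a policy is the limit superior of its expected average reward. An *online* policy knows the instance and the queries so far. A *clairvoyant* policy also knows all future queries. Both may randomize.

A policy *sustains* $V$ if, with probability one, it uses only providers in $V$ and none of them ever leaves. Let $\mathit{SW}^{\rm on}(V)\le\mathit{SW}^{\rm cl}(V)$ be the suprema of welfare over online and clairvoyant policies that sustain $V$.

### 2.2 Fragility of the Optimal Equilibrium

The *symmetric instance* has $m$ providers with threshold $\nu$ and window $T=m\nu+s$. There are $m$ equally likely query types. Type $c$ earns 1 from provider $c$ and 0 from the others. The program keeps everyone, and $\mathit{cSW}(\mathcal C)=1$.

If $s=0$, every window must contain each provider exactly $\nu$ times. This forces $c_{t+T}=c_t$. The recommendations are then periodic, and welfare is $1/m$, however large $\nu$ is.

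Nothing in the program rewards spare traffic. The questions are therefore how much slack restores personalization, and what it costs to create slack by dropping providers.

## 3 Limits of the Matching Optimization

All proofs are in Appendix A.

### 3.1 Clairvoyant Policies: An Exact Bound

**Theorem 1.** *For every $\sigma,\varepsilon>0$ there is $\nu_0$ such that the following hold.*

*(a) For every $\nu\ge\nu_0$ and all sufficiently large $m$, there is an instance with $m$ providers, common threshold $\nu$ and $\sigma(\mathcal C)\ge\sigma$, in which $\mathcal C$ is the unique maximizer of $\mathit{cSW}$ and*

$$\mathit{SW}^{\rm cl}(\mathcal C)\le(\kappa(\sigma)+\varepsilon)\,\mathit{cSW}(\mathcal C).$$

*(b) For every $\bar\nu\ge\nu_0$ there is $m_0$ such that, in every instance, each set $V$ with $|V|\ge m_0$, thresholds in $[\nu_0,\bar\nu]$ and $\sigma(V)\ge\sigma$ satisfies*

$$\mathit{SW}^{\rm cl}(V)\ge(\kappa(\sigma)-\varepsilon)\,\mathit{cSW}(V).$$

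The loss in (a) is caused by continual evaluation. With epochs, a clairvoyant policy retains everyone in the same instances and loses at most a $1/(2\sqrt\nu)$ fraction.

To see the idea of the proof, list the times $t_1<t_2<\cdots$ at which one provider is served. Viability requires $t_{i+\nu}\le t_i+T$. Wrap time around a cylinder of circumference $T$. The services form $\nu$ paths that can drift in only one direction, and each full turn of drift uses one spare query. We put a price on turns and ask how many of the provider's own queries the paths can collect. A random rectangular tableau supplies a potential function for both the upper and the lower bound.

### 3.2 Online Policies: A Deadline Rule

**Theorem 2.** *(a) For all $m,\nu\ge1$ and $s\ge0$, the symmetric instance has*

$$\mathit{SW}^{\rm on}(\mathcal C)\le\sqrt{2s/m}+1/m.$$

*(b) For every $\sigma,\varepsilon>0$ and $\bar\nu$ there is $m_0$ such that, in every instance, each set $V$ with $|V|\ge m_0$, thresholds at most $\bar\nu$ and $\sigma(V)\ge\sigma$ satisfies*

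$$\mathit{SW}^{\rm on}(V)\ge(\kappa(\sigma/2)-\varepsilon)\,\mathit{cSW}(V).$$

The rule behind (b) grants a request for a provider when that provider would soon have to be served anyway. In terms of these worst-case guarantees, foresight is worth at most a doubling of the slack. By (a), the factor two is exact as $\sigma\to0$.

### 3.3 Trading Providers for Slack

**Theorem 3.** *Fix $\nu\ge1$ and $\varepsilon>0$.*

*(a) For all sufficiently large $m$, every policy on the symmetric instance with $s=0$ has welfare at most $(\rho_\nu+\varepsilon)\mathrm{OPT}$. This includes clairvoyant policies that let providers leave.*

*(b) For all sufficiently large $T$, every instance with common threshold $\nu$ has an online policy with welfare at least $(\rho_\nu-\varepsilon)\mathrm{OPT}$.*

For example, $\rho_1=1-1/e$ and $\rho_{10}\approx0.81$, while $1-\rho_\nu\sim\sqrt{2/(\pi\nu)}$. So with a large common threshold and long windows, most of the welfare can be recovered. Theorem 1 shows that doing so can require giving up the equilibrium that the program selects.

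## 4 Related Work

The closest work is Mladenov et al. (2020), whose program is our benchmark. Ben-Porat and Torkan (2023) treat random arrivals and unknown rewards, with thresholds checked at the ends of disjoint phases. Huttenlocher et al. (2024) let users leave as well, and check participation after each round of matching. Hosseini et al. (2026) study learning in linear bandits under exact sliding-window constraints. We know of no earlier bounds on the fraction of the matching value that survives continual evaluation. Our bounds are unconditional, and so differ from hardness results for solving the program.

An *upper* limit on services per window describes a reusable resource (e.g., Goyal et al., 2020). The conditioned Poisson law behind $\rho_\nu$ mirrors the Erlang loss formula for such resources (Kelly, 1991). Solving a priced problem for each agent and then combining the solutions is the relaxation idea of Whittle (1988).

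As $\sigma\to0$, our constants $2$ and $\sqrt2$ are those of the longest increasing subsequence problem, offline (Logan and Shepp, 1977; Vershik and Kerov, 1977) and online (Samuels and Steele, 1981). The deadline rule is an analogue of the acceptance windows used for the online problem. Sjöstrand (2023) studies unions of many monotone subsequences of random points. Imamura et al. (2023) develop Greene invariants on a cylinder.

The tableau chain we use is not new. Its update is the *combinatorial $R$* map (Shimozono, 2002), and its stationary law is known from the carriers of randomized box-ball systems (Kuniba, Lyu and Okado, 2018; Kuniba and Lyu, 2018). What we add is its two-sided connection to window-constrained schedules, and the resulting welfare bounds.

## 5 Conclusion

Under continual evaluation, an equilibrium that is optimal for the matching program can deliver only a small part of its predicted welfare. We have determined the worst case in large markets for clairvoyant policies with large thresholds, and for policies that may drop providers with a common threshold. The exact online fraction at a fixed slack remains open, as do provider-specific windows and non-additive utility.

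## References

- Ben-Porat, O. and Torkan, R. Learning with exposure constraints in recommendation systems. arXiv:2302.01377, 2023.
- Fulton, W. *Young Tableaux*. Cambridge University Press, 1997.
- Goyal, V., Iyengar, G. and Udwani, R. Asymptotically optimal competitive ratio for online allocation of reusable resources. arXiv:2002.02430, 2020.
- Greene, C. An extension of Schensted's theorem. *Adv. Math.* 14, 1974.
- Hosseini, S. M. H., Abbasi-Yadkori, Y. and Vakili, S. Linear bandits under exact sliding-window constraints. arXiv:2610.08745, 2026.
- Huttenlocher, D., Li, H., Lyu, L., Ozdaglar, A. and Siderius, J. Matching of users and creators in two-sided markets with departures. arXiv:2401.00313, 2024.
- Imamura, T., Mucciconi, M. and Sasamoto, T. Skew RSK dynamics: Greene invariants, affine crystals and applications to $q$-Whittaker polynomials. *Forum Math. Pi* 11, 2023.
- Kelly, F. P. Loss networks. *Ann. Appl. Probab.* 1, 1991.
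- Kuniba, A. and Lyu, H. Large deviations and one-sided scaling limit of randomized multicolor box-ball system. arXiv:1808.08074, 2018.
- Kuniba, A., Lyu, H. and Okado, M. Randomized box-ball systems, limit shape of rigged configurations and thermodynamic Bethe ansatz. *Nucl. Phys. B* 937, 2018.
- Logan, B. F. and Shepp, L. A. A variational problem for random Young tableaux. *Adv. Math.* 26, 1977.
- Mladenov, M., Creager, E., Ben-Porat, O., Swersky, K., Zemel, R. and Boutilier, C. Optimizing long-term social welfare in recommender systems: A constrained matching approach. *ICML*, 2020.
- Sagan, B. *The Symmetric Group*, 2nd ed. Springer, 2001.
- Samuels, S. M. and Steele, J. M. Optimal sequential selection of a monotone sequence from a random sample. *Ann. Probab.* 9, 1981.
- Shimozono, M. Affine type A crystal structure on tensor products of rectangles, Demazure characters, and nilpotent varieties. *J. Algebraic Combin.* 15, 2002.
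- Sjöstrand, J. Monotone subsequences in locally uniform random permutations. *Ann. Probab.* 51, 2023.
- Vershik, A. M. and Kerov, S. V. Asymptotics of the Plancherel measure of the symmetric group and the limiting form of Young tableaux. *Soviet Math. Dokl.* 18, 1977.
- Whittle, P. Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.* 25A, 1988.

## Appendix A: Policies and Proofs

### A.1 Preliminaries

We first isolate one provider with threshold $\nu<T$. Each step is independently a *demand* with probability $p=\nu/T$.

A *schedule* is a multiset of steps, called *services*. It is *valid* if every $T$ consecutive steps of its horizon contain at least $\nu$ services. When a demand step is served, one of its services is a *hit*. All other services are *top-ups*. On a horizon of $J$ consecutive *epochs* of length $T$, the *surplus* is the number of services minus $J\nu$.

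For $\beta>0$, let $h(\beta)$ be the solution in $(0,1)$ of

$$(1-h)^2=\beta h. \tag{1}$$

**Lemma 1.** *For each integer $\ell\ge1$ there is a number $\mathcal E=\mathcal E(\nu,\ell,T)$ with these properties.*

1. *Every valid schedule on $J$ epochs, chosen with full knowledge of the demands, satisfies $\mathbb E[\mathrm{hits}-(\ell+1)\,\mathrm{surplus}]\le J\mathcal E+\ell\nu$.*
2. *Some such schedule has at most $\nu$ top-ups per epoch and satisfies $\mathbb E[\mathrm{hits}-\ell\,\mathrm{surplus}]\ge J\mathcal E-\ell\nu$.*
3. *For fixed $\beta>0$ and $\ell=\lceil\beta\nu\rceil$, we have $\lim_{\nu\to\infty}\limsup_{T\to\infty}|\mathcal E/\nu-h(\beta)|=0$.*

**Definition 1.** A *plan* is a random valid schedule on $\mathbb Z$, jointly stationary with the demands, with at most $4\nu$ top-ups in any $T$ consecutive steps. It is *online* if the demands and services up to any time are independent of later demands.

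A pair $(A,k)$ with $k\ge0$ is *attainable for $\nu$* if, for every $\eta>0$ and all large $T$, some plan averages at least $(A-\eta)\nu$ hits and at most $\nu+k+\eta$ services per $T$ steps.

**Lemma 2.** *Let $0<A<1$.*

1. *If $k>A^2/(4(1-A))$, then $(A,k)$ is attainable for all sufficiently large $\nu$.*
2. *The pair $\big(A,\,A^2/(2(1-A))\big)$ is attainable online for every $\nu$.*
3. *The pair $(1,\,\nu/\rho_\nu-\nu)$ is attainable online for every $\nu$.*

The next lemma combines plans into a policy that serves one provider per step and never misses a threshold. Suppose each step carries a query, a label and a request, i.i.d. across steps:

- With probability $\nu_c/T$ it has label $c\in V$ and requests $c$.
- With probability $x/T$ it has label $*$ and requests some member of $V$.
- Otherwise it is blank.

Let $w_c$ and $w_*$ be the expected per-step rewards from granting all requests with the respective label.

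**Lemma 3.** *Fix $\delta,\varepsilon>0$, a finite set of threshold values, and an attainable pair $(A,k_\nu)$ for each of them. For all sufficiently large $T$, if $V$ has these thresholds and*

$$\sum_{c\in V}(\nu_c+k_{\nu_c})+x\le(1-\delta)T, \tag{2}$$

*then some policy sustains $V$ and has welfare at least $(A-\varepsilon)\sum_cw_c+(1-\varepsilon)w_*$. The policy is online if the pairs are attainable online.*

We prove the theorems first and the lemmas afterwards.

### A.2 Proofs of Theorems 1–3

**Proof of Theorem 1(a).** Let $h=\sqrt\sigma/(1+\sqrt\sigma)$ and $\beta=(1-h)^2/h$, so that $\beta\sigma=h$. Set

$$\ell=\lceil\beta\nu\rceil,\qquad s=\lceil\sigma m\rceil,\qquad T=m\nu+s.$$

There are $m-1$ niche providers. Each has its own query type, of probability $\nu/T$ and reward 1. One mainstream provider has its own type, of probability $(\nu+s)/T$ and reward $\ell+1$. All other rewards are zero.

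Sending each type to its own provider is feasible, and omitting any provider loses reward. So $\mathcal C$ is the unique maximizer, and

$$T\cdot\mathit{cSW}(\mathcal C)=(m-1)\nu+(\ell+1)(\nu+s).$$

Consider a policy that sustains $\mathcal C$. Over $J$ epochs, the surpluses of all providers sum to $Js$. The mainstream provider earns at most $\ell+1$ per service. Applying Lemma 1(1) to each niche provider and letting $J\to\infty$ gives

$$T\cdot\mathit{SW}^{\rm cl}(\mathcal C)\le(m-1)\mathcal E+(\ell+1)(\nu+s).$$

Let $m\to\infty$ and then $\nu\to\infty$. By Lemma 1(3), the ratio of the two right-hand sides tends to

$$\frac{h+\beta\sigma}{1+\beta\sigma}=\frac{2h}{1+h}=\kappa(\sigma).\qquad\square$$

For the comparison with epochs in Sec. 3.1, note that type $c$ has an integer mean $\lambda_c\ge\nu$ per epoch. Give its provider exactly $\lambda_c$ queries in each epoch, taking its own type first. The expected shortfall is at most half a standard deviation, and hence at most $\sqrt{\lambda_c}/2$.

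**Proof of Theorem 2(a).** For $t>T$, the *deadline* of $c$ is $T$ plus the time of its $\nu$-th most recent service before $t$. Let $e_c(t)$ be this deadline minus $t$. The $e_c(t)$ are distinct nonnegative integers, determined before $q_t$ arrives. For any integer $d\ge1$,

$$r(q_t,c_t)-e_{c_t}(t)/d\le\big(1-e_{q_t}(t)/d\big)^+.$$

The right side has expectation at most $\frac1m\sum_{j=0}^{d-1}(1-j/d)=\frac{d+1}{2m}$.

Now add up the last $\nu$ service times of all providers. At time $t$ this sum is $m\nu t+O(m\nu T)$, and step $t$ increases it by $T-e_{c_t}(t)$. The long-run average of $e_{c_t}(t)$ is therefore $T-m\nu=s$. Thus welfare is at most $s/d+(d+1)/(2m)$. Take $d=\max\{1,\lceil\sqrt{2sm}\rceil\}$. $\square$

**Proof of Theorems 1(b) and 2(b).** The inequality $A^2/(4(1-A))<(1-A)\sigma$ is equivalent to $A<\kappa(\sigma)$. Likewise, $A^2/(2(1-A))<(1-A)\sigma$ is equivalent to $A<\kappa(\sigma/2)$. Choose $A>0$ below the relevant bound and within $\varepsilon/2$ of it. Lemma 2 gives an attainable pair $(A,k)$ with $k<(1-A)\sigma$. In the clairvoyant case, this determines $\nu_0$.

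Let $\pi$ be optimal for $\mathit{cSW}(V)$. On query $q$, draw a request $c$ with probability $\pi_{qc}$. Provider $c$ is requested with some probability $\lambda_c/T\ge\nu_c/T$. Give such a request label $c$ with probability $\nu_c/\lambda_c$.

The remaining requests have total probability $s/T$. Label each of them $*$ with probability $A$, and leave the others blank. Then $x=As$. Since $|V|\le s/\sigma$,

$$T-\sum_{c\in V}(\nu_c+k)-x\ \ge\ \Big(1-A-\frac k\sigma\Big)s\ \ge\ \Big(1-A-\frac k\sigma\Big)\frac{\sigma}{\sigma+\bar\nu}\,T.$$

So (2) holds with a fixed $\delta>0$, and $T\ge m_0$ is large. Lemma 3 with accuracy $\varepsilon/2$ gives welfare at least $(A-\varepsilon/2)\,\mathit{cSW}(V)$. $\square$

**Proof of Theorem 3.** (a) The *lazy rule* serves every demand, and serves any other step only when validity requires it. Declare the $T$ steps before time 1 to be served. If $X_t$ indicates a demand, the rule's cumulative service count satisfies

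$$L(t)=\max\{L(t-1)+X_t,\ L(t-T)+\nu\}.$$

The proof of Lemma 2(3) shows that $L(n)/n\to b_T/T$ almost surely, where $b_T\to\nu/\rho_\nu$ as $T\to\infty$.

Take any provider that never leaves. Let $Z(t)$ count the steps up to $t$ at which it is served or demanded, with the same convention before time 1. Then $Z$ satisfies the recursion with "$\ge$", so $Z\ge L$ by induction.

In $n$ steps, this provider therefore has at least $(b_T-\nu)n/T-o(n)$ top-ups and at most $\nu n/T+o(n)$ hits. Its hits are at most a $\nu/b_T$ fraction of its services, up to $o(n)$. Almost surely this holds for all surviving providers at once, and the other providers earn finite reward. By the reverse Fatou lemma, welfare is at most $\nu/b_T$, which tends to $\rho_\nu$. Finally, $\mathrm{OPT}=1$.

(b) We may assume $\varepsilon<\rho_\nu$. Draw requests from an optimal solution of the program, at rates $\lambda_c\ge\nu$ per window. Sort its providers by decreasing expected reward per request. Let $V$ be the shortest prefix whose total rate is at least $\Lambda=(\rho_\nu-\varepsilon/2)T$.

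Randomly thin the last provider's requests so that its rate stays at least $\nu$ and the total lies in $[\Lambda,\Lambda+\nu]$. The retained requests are worth at least $(\rho_\nu-\varepsilon/2)\mathrm{OPT}$.

For each $c\in V$, give label $c$ to requests at rate $\nu$, and label its other retained requests $*$. With the pair from Lemma 2(3), the left side of (2) is at most $(\Lambda+\nu)/\rho_\nu\le(1-\varepsilon/4)T$ for large $T$. Apply Lemma 3 with accuracy $\varepsilon/2$. $\square$

### A.3 Proof of Lemma 1

#### A.3.1 Tableaux and carriers

A *chain* is a weakly increasing subsequence of a word, possibly empty. We identify a semistandard tableau with its reading word (rows from bottom to top). The product of tableaux is the Schensted insertion tableau of the concatenated words, and the *shape* of a word is the shape of its insertion tableau. A *column* is a strictly decreasing word. We use three standard facts.

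- **Greene's theorem** (Greene, 1974). The total length of the first $k$ rows of a word's shape is the largest total length of $k$ disjoint chains in the word.
- **Pieri bijections** (Fulton, 1997, §§1.1 and A.2). The map $(R,B)\mapsto RB$ is a bijection from pairs of a tableau of shape $\mu$ and a column of size $n$ onto tableaux whose shape is $\mu$ plus $n$ boxes in distinct rows. So is $(R,B)\mapsto BR$. The latter product column-inserts the letters of $B$ from smallest to largest, creating the new boxes from top to bottom.
- **Schützenberger's deletion rule** (Sagan, 2001, §3.9, extended to words by standardization). For a letter $b$ and a word $u$, the recording tableau of $u$ is obtained from that of $bu$ by deleting the entry 1, performing a jeu de taquin slide, and decreasing all entries by one.

A *carrier* is a tableau with $\nu$ rows of length $\ell$ and entries in $\{1,\dots,T\}$. By the Pieri bijections, the equation

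$$RB=B'R'$$

defines a bijection $(R,B)\mapsto(B',R')$ between pairs of a carrier and a column, with $|B'|=|B|$. The *energy* $H$ of the pair is the number of boxes of $RB$ in column $\ell+1$.

Give step $t$ of epoch $j$ the letter $jT+1-t$. The demands of epoch $j$ then form a column $B_j$. Draw $R_0$ uniformly and independently of the demands. Define $R_{j-1}B_j=B_j'R_j$, with energy $H_j$.

The probability of a column depends only on its size, so the bijection shows that every $R_j$ is uniform. Hence the $H_j$ have a common mean, which we take as $\mathcal E$.

For a word $w$ and a multiset $S$ of letters, called *caps*, let $\Phi_w(S)$ be the largest total length of disjoint chains in $w$, one per cap, such that no letter of a chain exceeds its cap. This quantity is nondecreasing in each cap.

**Proposition 1.** *Let $RB=B'R'$ have energy $H$, and let $|S|=\nu$.*

1. *We have $0\le\Phi_R\le\ell\nu$, and replacing one cap changes $\Phi_R$ by at most $\ell$. If $S$ consists of the $\nu$ largest elements of a multiset $Y$, then $\Phi_R(Y)=\Phi_R(S)$.*
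2. *The concatenated word $RB$ satisfies $\Phi_{RB}(S)\le\Phi_{R'}(S)+H$.*
3. *For some $k\ge0$, this word has $\nu+k$ disjoint chains, $\nu$ of them capped by $S$, with total length at least $\Phi_{R'}(S)+H+\ell k$.*

The proof is in A.3.3.

#### A.3.2 From carriers to schedules

**First part.** Let $Y_j$ be the multiset of letters served in epoch $j$. Let $k_j=|Y_j|-\nu\ge0$, and let $a_j$ count the hits. Write $S_j$ for the $\nu$ largest letters of $Y_j$ and $S_j^-$ for the $\nu$ smallest. These are the first and the last $\nu$ services of the epoch.

Validity implies $t_{i+\nu}\le t_i+T$. So $S_j^-\le S_{j+1}$ elementwise after sorting. For the last epoch, set $S_{J+1}=S_J^-$.

At least $a_j-k_j$ distinct letters of $S_j$ lie in $B_j$. Each can be appended to a chain having that letter as its cap. Also, $S_j$ and $S_j^-$ differ in at most $k_j$ caps. Therefore

$$\begin{aligned}\Phi_{R_{j-1}}(S_j)+a_j-k_j&\le\Phi_{R_{j-1}B_j}(S_j)\\&\le\Phi_{R_j}(S_j)+H_j\\&\le\Phi_{R_j}(S_{j+1})+\ell k_j+H_j.\end{aligned}$$

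Sum over $j$, use $0\le\Phi_R\le\ell\nu$, and take expectations.

**Second part.** We build the schedule backwards from an arbitrary multiset $S_J$ of $\nu$ caps. Given $S_j$, apply Proposition 1(3) to $R_{j-1}B_j$. Each chain contains at most one letter of $B_j$.

An uncapped chain with no letter of $B_j$ has length at most $\ell$, so discarding it preserves the inequality. Let $k_j$ uncapped chains remain. Form $Y_j$ by taking from each chain its letter of $B_j$, or its cap if it has no such letter. Let $S_{j-1}$ be the $\nu$ largest elements of $Y_j$.

Then $|Y_j|=\nu+k_j$, and at most $\nu$ of these services are top-ups. The parts of the chains inside $R_{j-1}$ are capped by $Y_j$. If $a_j$ counts the hits, Proposition 1(1) gives

$$\Phi_{R_j}(S_j)+H_j+\ell k_j\le\Phi_{R_{j-1}}(Y_j)+a_j=\Phi_{R_{j-1}}(S_{j-1})+a_j.$$

Summing and taking expectations proves the bound.

It remains to check validity. A window that straddles epochs $j$ and $j+1$ consists of the letters below some $x$ in epoch $j$ and the letters at least $x$ in epoch $j+1$. Each cap in $S_j$ below $x$ contributes a service to the first portion. Each cap at least $x$ contributes one to the second, because $S_j\subseteq Y_{j+1}$. So the window has at least $\nu$ services.

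**Third part.** The shape of $RB$ is $\lambda^{j,i}=((\ell+1)^j,\ell^{\nu-j},1^i)$, where $j=H$ and $0\le i\le T-\nu$. By the Pieri bijection, its probability $p_{j,i}$ is proportional to $(p/(1-p))^{i+j}$ times the number of tableaux of that shape. By Weyl's formula, that number is

$$\prod_{1\le a<b\le T}\frac{\lambda_a-\lambda_b+b-a}{b-a}.$$

Lengthen row $j+1$ by one, where $j<\nu$, and put $y=\ell+\nu-j$. The factors pairing this row with the other top $\nu$ rows change by $(\nu-j)/(j+1)$. Those with the next $i$ rows change by $(y+i-1)/(y-1)$. Those with the remaining rows change by $(\ell+T-j)/(y+i)$. Thus

$$\frac{p_{j+1,i}}{p_{j,i}}=\frac{\nu(\ell+T-j)}{T-\nu}\cdot\frac{\nu-j}{j+1}\cdot\frac{y+i-1}{(y-1)(y+i)}.$$

The last factor lies between $1/y$ and $1/(y-1)$. As $T\to\infty$ and then $\nu\to\infty$, the ratio is therefore

$$(1+o(1))\,\frac{\nu(\nu-j)}{(j+1)(\ell+\nu-j)},$$

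uniformly in $i$ and $j$. This fraction decreases in $j$. At $j=\lfloor x\nu\rfloor$ it tends to $(1-x)/(x(\beta+1-x))$, which is strictly decreasing and, by (1), equals 1 at $x=h(\beta)$.

Hence, for each $\eta>0$, the ratio is bounded above by a constant less than 1 when $j\ge(h+\eta)\nu$. It is bounded below by a constant greater than 1 when $j\le(h-\eta)\nu$. Conditionally on each $i$, both tails decay geometrically. So $H/\nu\to h(\beta)$ in probability, and also in mean since $0\le H\le\nu$. $\square$

#### A.3.3 Proof of Proposition 1

Add distinct numbers from $(0,1)$ to the caps in $S$, obtaining $z_1>\dots>z_\nu$. This does not change which chains they cap.

**Claim 1.** Every chain in $R$ has length at most $\ell$, and $R$ has $\ell\nu$ letters. This gives the first two assertions.

For the third, let $u$ be a subword of $R$ partitioned into chains capped by $Y$. Consider a strictly decreasing subsequence of $uz_1\cdots z_\nu$.

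- If it lies in $u$, its length is at most $\nu$, the number of rows of $R$.
- Otherwise, let $z_i$ be its first appended letter. Its letters in $u$ exceed $z_i$ and lie in distinct chains. At most $i-1$ caps of $Y$ exceed $z_i$, so its length is at most $(i-1)+(\nu-i+1)=\nu$.

By Dilworth's theorem, the word splits into $\nu$ chains. Each ends in a different $z_i$. Hence $\Phi_R(S)\ge|u|$. The reverse inequality is immediate.

**Claim 2.** Fix $M>|R|+|B|$. Let $W=z_1^M\cdots z_\nu^M$, a word of $\nu$ constant blocks. A chain meets at most one block. If $|w|<M$, disjoint chains in $wW$ of total length at least $\nu M$ must meet every block. Greene's theorem then gives

$$\Phi_w(S)+\nu M=\text{total length of the first $\nu$ rows of the shape of } wW. \tag{3}$$

Under row insertion, the top $\nu$ rows evolve independently of the lower rows. So $\Phi_w(S)$ depends only on the top $\nu$ rows of the insertion tableau of $w$.

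Let $B''$ consist of the $H$ smallest letters of $B'$. In the product $B'R'$, these letters create the boxes in column $\ell+1$. Each later letter creates a box in the first column, and so bumps nothing. The top $\nu$ rows of $RB$ thus form the tableau $B''R'$. Consequently,

$$\Phi_{RB}(S)=\Phi_{B''R'}(S)\le H+\Phi_{R'}(S).$$

**Claim 3.** Let $G(w)$ count the boxes of the shape of $w$ to the right of column $\ell$. For a letter $b$, the deletion slide in the recording tableau of $buW$ begins with the entire slide for $bu$, and then moves only right or down. Therefore

$$G(buW)-G(uW)\ge G(bu)-G(u).$$

Apply this while prepending the letters of $B'$ to $R'$ one at a time. Since $G(B'R')-G(R')=H$, equation (3) gives

$$G(RBW)\ge G(R'W)+H\ge\Phi_{R'}(S)+\nu M-\nu\ell+H.$$

The shape of $RBW$ contains that of $W$, which has $\nu$ rows of length $M>\ell$. So it has $\nu+k$ rows longer than $\ell$, for some $k\ge0$. By Greene's theorem, $RBW$ has $\nu+k$ disjoint chains of total length

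$$G(RBW)+\ell(\nu+k)\ge\Phi_{R'}(S)+H+\ell k+\nu M.$$

These chains meet every block of $W$. Choose one chain for each block. The $\nu$ chosen chains are distinct, and their parts in $RB$ are capped by $S$. Deleting the letters of $W$ from all the chains proves the claim. $\square$

### A.4 Proof of Lemma 2

**First part.** By continuity, it suffices to approach the pair $(A,\,A^2/(4(1-A)))$ for every $A\in(0,1)$. Put $h=A/(2-A)$ and $\beta=(1-h)^2/h$. Here $o(1)$ refers to $T\to\infty$ followed by $\nu\to\infty$.

Take the schedule of Lemma 1(2) with $\ell=\lceil\beta\nu\rceil$ and $J=\nu^2$. Let it average $a\nu$ hits and $\nu+k'$ services per epoch. Then

$$a-\beta k'\ge h(\beta)-o(1).$$

In particular, $k'$ is bounded, because $a\le1$. Apply Lemma 1(1) to the same schedule with $\lceil\beta'\nu\rceil$ in place of $\ell$. For each fixed $\beta'>0$, this gives

$$a-\beta'k'\le h(\beta')+o(1).$$

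Subtract the two inequalities and let $\beta'$ approach $\beta$ from both sides. Differentiating (1), we obtain

$$k'\to-\frac{dh}{d\beta}=\frac{h^2}{1-h^2}=\frac{A^2}{4(1-A)},\qquad a\ge h+\frac{\beta h^2}{1-h^2}-o(1)=A-o(1).$$

To make a plan, repeat the construction independently on consecutive blocks of $J$ epochs, with a uniformly random offset. Add $\nu$ services at the last step of each block, which makes every window crossing a block boundary valid. This costs $\nu/J=o(1)$ per epoch. Each epoch has at most $2\nu$ top-ups, so each window has at most $4\nu$.

**Second part.** Fix $d\in(0,\nu)$ and let $D=\lfloor d/p\rfloor$. Define the deadline as in the proof of Theorem 2(a). Serve step $t$ if the deadline equals $t$, or if $t$ is a demand and the deadline is at most $t+D$.

This schedule is valid. The window ending at a top-up has exactly $\nu$ services, so every window has at most $\nu$ top-ups.

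After service $t_i$, record its *earliness* $e=t_{i-\nu}+T-t_i\in\{0,\dots,D\}$. Also record the gaps $g_1,\dots,g_\nu\ge1$ between $t_{i-\nu},\dots,t_i$. These satisfy $e+\sum_a g_a=T$.

The next deadline is $u=e+g_1$ steps away. Put $v=\min\{u-1,D\}$. The next earliness equals $e'\in\{0,\dots,v\}$ with probability $(1-p)^v\mu(e')$, where

$$\mu(0)=1,\qquad\mu(n)=p(1-p)^{-n}\quad(n\ge1).$$

The new state is $(e',g_2,\dots,g_\nu,u-e')$. Thus a transition resamples $(e,g_1)$, given their sum, with weights $\mu(e)$, and then rotates the gaps. The law on states proportional to $\mu(e)$ is therefore stationary.

For $D\ge1$ the chain is irreducible, because $\nu$ transitions can move one unit between $e$ and any chosen gap while leaving the other gaps unchanged. Counting gap vectors, the long-run law of $e$ is proportional to $\mu(e)\binom{T-e-1}{\nu-1}$.

Running the rule in its stationary regime gives an online plan. It has $\nu/(1-\mathbb E e/T)$ services per window, and every service with $e>0$ is a hit. Define

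$$f(x)=\exp(x)(1-x/\nu)^{\nu-1},\qquad\varphi(x)=(1-x/\nu)f(x).$$

Let $T\to\infty$ and take Riemann sums in $x=pe$. This shows that $(A_d,k_d)$ is attainable online, where

$$A_d=\frac{\int_0^df}{1+\int_0^d\varphi},\qquad k_d=\frac{\int_0^dxf(x)\,dx}{1+\int_0^d\varphi}.$$

Since $\varphi'=\varphi-f\le0$, we have $1-A_d=\varphi(d)/(1+\int_0^d\varphi)$. As $\varphi(\nu)=0$, the continuous function $A_d$ takes every value in $(0,1)$.

For $x\le d$, we have $x\varphi(d)\le\int_0^x\varphi\le\int_0^xf$. Multiplying by $2f(x)$ and integrating gives

$$2\varphi(d)\int_0^dxf(x)\,dx\le\Big(\int_0^df\Big)^2.$$

This is exactly $k_d\le A_d^2/(2(1-A_d))$.

**Third part.** Run the lazy rule, which also has at most $\nu$ top-ups per window. Record which of the last $T$ steps were served. A transition drops the oldest bit and appends a Bernoulli$(p)$ bit, conditioned on the total being at least $\nu$.

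The product Bernoulli law conditioned on that event is therefore stationary. It is the only stationary law, since the all-ones state is reachable from every state. The long-run number of services per window is almost surely

$$b_T=\mathbb E\big[\mathrm{Bin}(T,p)\mid\mathrm{Bin}(T,p)\ge\nu\big].$$

For $Z\sim\mathrm{Poisson}(\nu)$, we have $\mathbb E[Z\mathbf 1_{Z\ge\nu}]=\nu\Pr[Z\ge\nu-1]$. Hence $b_T\to\nu/\rho_\nu$. $\square$

### A.5 Proof of Lemma 3

Let $N=\sum_{c\in V}\nu_c$. By (2), $s=T-N\ge\delta T$. Call a word over $V$ *safe* if every window of length $T$ meets all thresholds. The *fallback* $c_t=c_{t-T}$ always preserves safety.

**Connecting safe windows.** Any two safe words $u,v$ of length $T$ can be joined into a safe word by a connector of fixed length

$$N(1+\lceil N/s\rceil)\le(2+1/\delta)T.$$

To see this, give each provider $c$ a set of $\nu_c$ tokens, and assign them to distinct occurrences of $c$ in $u$, and likewise in $v$. The connector consists of rounds, each listing all $N$ tokens. The first round uses their order in $u$.

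Split their order in $v$ into $\lceil N/s\rceil$ consecutive groups of size at most $s$. In each later round, move one group to the front, beginning with the last group. The final round has the order of $v$.

A round delays a token by at most $s$ positions, so its consecutive occurrences are at most $N+s=T$ apart. The same holds at the two ends, because the $i$-th token of $u$ or $v$ has position between $i$ and $i+s$. Every window therefore contains every token.

**Leaving a margin.** Choose small constants $\gamma,\eta>0$. Put $\tau=\lfloor\gamma T\rfloor$ and $T'=T-2\tau$.

Blank steps have probability at least $\delta$. Randomly relabel some of them so that label $c$ has probability $\nu_c/T'$ and label $*$ has probability $(x+1)/T$. Count the rewards of these artificial requests as zero.

For each $c$, take a plan with window $T'$ and accuracy $\eta$, whose demands are the steps labeled $c$. Sample its services conditionally on these demands, using separate randomness for each provider. An online plan can be sampled step by step. Since $|V|\le T$, the expected number of planned services and $*$ labels per step is at most

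$$\frac{1-\delta+\eta+1/T}{1-2\gamma}\le1-\delta/2 \tag{4}$$

for small $\gamma,\eta$ and large $T$.

**Drafting a phase.** Fix a large constant $J$. A *phase* consists of $\lceil JT/\tau\rceil$ cells of length $\tau$, and uses fresh plans. Form a *draft* word as follows. Grant each hit and each $*$ request at its own step. Use the other steps of a cell for the top-ups planned in the preceding cell, and fill any remaining steps arbitrarily.

Call the phase *good* if all these top-ups fit. The draft of a good phase is safe. Indeed, the first $T'$ steps of any window contain $\nu_c$ planned services of $c$, and each is delayed by less than $2\tau$.

We claim that a phase is good with probability $1-o(1)$ as $T\to\infty$, uniformly over instances. Fix a cell. Let $K_c$ count the hits of $c$ in that cell and its top-ups in the preceding one. Then $K_c\le4\nu_c+X_c$, where $X_c$ counts the labels $c$ in the phase. So $K_c$ has a bounded fourth moment.

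For $c\ne c'$, the two label indicators at one step are within total variation distance $2\nu_c\nu_{c'}/T'^2$ of being independent. Over a phase, the distance is $O(1/T)$. Coupling and Cauchy–Schwarz give $|\mathrm{Cov}(K_c,K_{c'})|=O(T^{-1/2})$. Hence

$$\mathrm{Var}\Big(\sum_cK_c\Big)=O(T^{3/2}).$$

The number of $*$ labels in the cell has variance $O(T)$. By (4), the mean load of the cell is at least $\delta\tau/2$ below its length. Chebyshev's inequality and a union bound over the $O(1)$ cells prove the claim.

**The policy.** Start with any safe window, and then alternate connectors and phases. For the first $T$ steps of a phase, use simulated labels and requests drawn in advance. With online plans, the first window of the draft is then known before the connector begins.

If that window is safe, connect to it and follow the draft. If the next letter of the draft would violate safety, use the fallback for the rest of the phase. If the first window is unsafe, use the fallback throughout the connector and the phase. This policy always sustains $V$, and it follows the whole draft in every good phase.

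**Welfare.** After the simulated window, the plan for $c$ hits at least an $A-\eta$ fraction of the labels $c$ in expectation. Since $X_c$ is binomial with mean at least 1, the expected number of hits lost to bad phases is at most

$$\sqrt{\mathbb E X_c^2\cdot\Pr[\text{bad}]}=o(1)\,\mathbb E X_c.$$

The same estimate applies to the label $*$.

Hits and goodness depend only on the labels and the plans' separate randomness. Conditional on these, the mean reward of a request depends only on its own label. Writing $n\ge JT$ for the phase length, the welfare is therefore at least

$$\frac{n-T}{n+(2+1/\delta)T}\Big[(A-\eta-o(1))\sum_cw_c+(1-o(1))\,w_*\Big].$$

Taking $\eta$ small, then $J$ large, and then $T$ large proves the lemma. $\square$
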